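\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\scan}{\text{\sc scan}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\pv}{\mathfrak{P}}

\begin{document}

\title{The Power of Permutation and Rank-Based Scans: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scan statistic can be calibrated by permutation when the null distribution is unknown. The main theorem of Arias-Castro, Castro, T\'anczos and Wang says that, in a natural exponential family, this costs no power to first order. Their proof conditions on the data, applies Bernstein's inequality for sampling without replacement, and then controls the sample maximum and the sample variance. We give a short proof that needs none of these steps. It averages over the data first, after which the permutation is handled by expanding one product. It also lowers the required length of the anomaly from $\gg(\log N)^3$ to $\gg\log N$. The published statement needs one correction: when the anomaly is not homogeneous, its strength has to be measured by the means and not by the natural parameters. We identify the models in which the uncorrected statement is true, and our proof covers all of them. The companion theorem on the rank scan receives an equally short proof.
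\end{abstract}

\section{Introduction}

Suppose that counts are recorded along a time axis or a chromosome, and we want to know whether they are unusually high over some stretch. A scan test computes a standardized sum over each candidate interval and rejects when the largest one is too large. If the baseline distribution is not available, the meaning of ``too large'' can be taken from the data themselves, by recomputing the scan after shuffling them. One can also scan the ranks.

\citet{walther} analyzed the permutation scan for binary data. \citet{actw}, abbreviated ACTW below, treated natural exponential families and also the rank scan.\footnote{Statements and theorem numbers refer to the arXiv version of ACTW.} They bound the P-value conditionally on the data, using the comparison between sampling with and without replacement of \citet{hoeffding} together with Bernstein's inequality. The resulting bound is random. It involves the sample variance and the sample maximum, which need separate estimates, and the maximum is responsible for the requirement that intervals be much longer than $(\log N)^3$. \citet{liu} follow the same route for submatrices, and the cubic requirement appears again in \citep{stoepker}. We know of no simpler published proof. In this paper we show that the argument becomes much shorter if one does not condition on the data.

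\subsection{General setting}\label{sec:setting}

Let $\cV=\{1,\dots,N\}$ and let $\bX=(X_v:v\in\cV)$ have independent coordinates. Under the null hypothesis they all have distribution $F_0$. Under the alternative, $X_v\sim F_v$ for $v$ in an unknown interval $\cS$, and $X_v\sim F_0$ elsewhere. The interval belongs to
\[
\bbS=\big\{\{i,\dots,j\}:\ 1\le i<j\le N,\ 2^{q_l}\le j-i\le 2^{q_u}\big\}.
\]

\subsection{Exponential models}\label{sec:exp}

Let $F_0$ have mean zero and variance one. Put $\varphi_0(\theta)=\int e^{\theta x}\,{\rm d}F_0(x)$, and assume that $\theta_\star=\sup\{\theta:\varphi_0(\theta)<\infty\}$ is positive. For $0\le\theta<\theta_\star$, let $F_\theta$ have density $e^{\theta x}/\varphi_0(\theta)$ with respect to $F_0$. In the exponential model $X_v\sim F_{\theta_v}$, with $\theta_v=0$ outside $\cS$. The mean of $F_\theta$ is $m(\theta)=(\log\varphi_0)'(\theta)$. Since $m(0)=0$ and $m'(\theta)$ is the variance of $F_\theta$,
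\begin{equation}\label{m}
m \text{ is nonnegative and increasing, and } m(\theta)\sim\theta \text{ as } \theta\downarrow0 .
\end{equation}

\subsection{Calibration by permutation}

We bound the \emph{expected} P-value, which is the probability that a single random shuffle scores at least as high as the data. Once the data have been integrated out, the moment generating function of a shuffled sum is an average of products $\prod_v(1+a_v)$ with every $a_v\ge0$. Because of this sign, it can be bounded term by term. The argument would not work conditionally on the data, where the corresponding quantities $e^{\lambda x_v}-1$ take both signs.

\medskip\noindent
{\bf Contribution 1:} {\em We prove the main theorem of ACTW by elementary means, under a weaker condition on the length of the anomaly (Theorem~\ref{thm:perm} and Corollary~\ref{cor:theta}). The theorem as printed is false in some models. We correct it, and we obtain the printed form in every model where it is true (Proposition~\ref{prp:sharp}).}
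\medskip

Both ingredients have precedents. Reducing the power of a randomization test to one random transformation, with probabilities taken jointly over the data and the transformation, is the approach of \citet{dobriban} for signal-plus-noise models; see also \citep{kim}. Expanding a product and bounding inclusion probabilities is a standard way to get Chernoff bounds without independence \citep{sss,ps}, recently used for random subsets by \citet[Sec.~2.3]{bik}. Our contribution is to combine the two in this problem.

\subsection{Scanning the ranks}

The same outline applies to ranks. We use two classical facts: ranks are conditional expectations of uniform variables \citep{hajek}, and a rank sum counts pairwise comparisons \citep{mw}. Combining the first with Jensen's inequality is a known device for multiscale rank tests; see, for example, \citep{dumbgen}.

\medskip\noindent
{\bf Contribution 2:} {\em We prove the rank scan theorem of ACTW without Bernstein's inequality and without computing covariances of ranks (Theorem~\ref{thm:rank}).}

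\subsection{Content and notation}

Section~\ref{sec:net} defines the intervals that are scanned. Sections~\ref{sec:perm} and~\ref{sec:rank} state the results for the two tests, and Section~\ref{sec:disc} is a short discussion. All proofs are in Section~\ref{sec:proofs}. No result of ACTW is used. Limits are taken as $N\to\infty$ along an arbitrary sequence of alternatives, with $F_0$ fixed in the exponential model. We write $x^+=\max(x,0)$ and
\[
L=\sqrt{2\log N}.
\]

\section{The approximating net}\label{sec:net}

We scan the same intervals as ACTW, who adapt a construction of \citet{adh}. As they do, we take $N$ to be a power of two.\footnote{For other $N$, build the intervals for the next power of two and intersect them with $\cV$. This at most doubles the bound in Lemma~\ref{lem:net}(a) and changes nothing else.} A \emph{block of order} $i\ge0$ is a subset of $\cV$ of the form $\{\ell2^i+1,\dots,(\ell+1)2^i\}$ with $\ell$ an integer.

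Fix an integer $b\ge2$ and put $\delta=2^{2-b}$. For any $j\ge1$, start from a \emph{seed}, meaning the union of two adjacent blocks of order $j-1$, and enlarge it in $b$ rounds. In round $k<b$ one may attach, on each side, an adjacent block of order $j-k$, if there is one. Round $b$ is the same with blocks of order $j-b+1$. The net $\bbS_b$ consists of the intervals $A$ obtainable in this way for which some $I\in\bbS$ satisfies
\begin{equation}\label{rho}
\frac{|A\cap I|^2}{|A|\,|I|}\ge\frac1{1+\delta}.
\end{equation}

\begin{lem}\label{lem:net}
{\rm(a)} $|\bbS_b|\le N4^{b+1}$.
{\rm(b)} The size of each member of $\bbS_b$ is within a factor $1+\delta$ of the size of some member of $\bbS$.
{\rm(c)} Each $\cS\in\bbS$ is contained in some $\cS^*\in\bbS_b$ with $|\cS^*|\le(1+\delta)|\cS|$.
\end{lem}

Throughout, $b\to\infty$ and $b/\log N\to0$, so that $\delta\to0$ and $|\bbS_b|\le N^{1+o(1)}$.

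\section{Calibration by permutation}\label{sec:perm}

For a vector $\bx$ with average $\bar x$, define
\[
Z_A(\bx)=\frac1{\sqrt{|A|}}\sum_{v\in A}(x_v-\bar x),
\qquad
\scan(\bx)=\max_{A\in\bbS_b}Z_A(\bx).
\]
Let $\pi$ be a uniform random permutation of $\cV$, independent of everything else, and let $\bx_\pi=(x_{\pi(v)}:v\in\cV)$. The permutation P-value is
\[
\pv(\bx)=\P\big(\scan(\bx_\pi)\ge\scan(\bx)\big).
\]
Given a fixed $\alpha\in(0,1)$, the permutation scan test rejects when $\pv(\bX)\le\alpha$.

\begin{thm}\label{thm:perm}
The permutation scan test has level at most $\alpha$. In the exponential model, suppose that
\begin{equation}\label{lengths}
2^{q_l}/\log N\to\infty,\qquad 2^{q_u}/N\to0,
\end{equation}
and that either $F_0$ has compact support or $\max_v\theta_v\le\tilde\theta$ for a fixed $\tilde\theta\in(0,\theta_\star)$. Then the power tends to $1$ if $\cS\in\bbS$ and, for some fixed $\tau>1$,
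\begin{equation}\label{mean-cond}
\frac1{|\cS|}\sum_{v\in\cS}m(\theta_v)\ge\tau\sqrt{2\log(N)/|\cS|}.
\end{equation}
\end{thm}

Theorem~1 of ACTW differs in two places. It makes the stronger assumption $2^{q_l}/(\log N)^3\to\infty$, and in place of \eqref{mean-cond} it has
\begin{equation}\label{theta-cond}
\frac1{|\cS|}\sum_{v\in\cS}\theta_v\ge\tau\sqrt{2\log(N)/|\cS|}.
\end{equation}
Their proof passes from \eqref{theta-cond} to a bound on the average of the means by appealing to the monotonicity of $m$. That step is valid when the $\theta_v$ are equal on $\cS$, or when $m$ is convex. In general it fails, and so does the statement.

\begin{ex}
Let $F_0$ be uniform on $\{-1,1\}$, which has compact support. Take $\theta_v=0$ except at one site of $\cS$, where $\theta_v$ is large enough for \eqref{theta-cond} to hold. The likelihood ratio of this alternative to the null is at most $2$. Hence no test of level $\alpha$ has power above $2\alpha$.
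\end{ex}

The scope of \eqref{theta-cond} is governed by the number
\[
\kappa=\inf_{0<\theta\le\tilde\theta}\frac{m(\theta)}{\theta}.
\]
By \eqref{m}, $\kappa\le1$. When $F_0$ has compact support and no bound is placed on the $\theta_v$, the infimum runs over all $\theta>0$ and equals $0$.

\begin{cor}\label{cor:theta}
Theorem~\ref{thm:perm} holds with \eqref{theta-cond} in place of \eqref{mean-cond} in each of these cases:
\begin{itemize}
\item[(i)] $\tau\kappa>1$, which covers every $\tau>1$ when $\kappa=1$;
\item[(ii)] $\max_v\theta_v\to0$;
\item[(iii)] $\theta_v\ge\tau\sqrt{2\log(N)/|\cS|}$ for all $v\in\cS$, as happens when the $\theta_v$ are equal on $\cS$.
\end{itemize}
\end{cor}

\begin{prp}\label{prp:sharp}
Let $\tau>1$ and $\tau\kappa<1$. There are $b$, $q_l$, $q_u$ and alternatives that satisfy all the assumptions of Theorem~1 of ACTW, including \eqref{theta-cond} with this $\tau$, and against which the power is at most $\alpha+o(1)$.
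\end{prp}

Thus, for given $F_0$ and $\tilde\theta$, the theorem printed in ACTW is true if and only if $\kappa=1$, and it is then contained in Corollary~\ref{cor:theta}(i). The normal and Poisson models have $\kappa=1$, because $m$ is convex there. The model in the example has $m(\theta)=\tanh\theta$, so that $\kappa<1$ for every $\tilde\theta$. Cases (ii) and (iii) apply whatever the value of $\kappa$. Proposition~\ref{prp:sharp} serves only to show that the correction is unavoidable, and is not used in the proof of Theorem~\ref{thm:perm}.

\section{Scanning the ranks}\label{sec:rank}

Let $\bR=(R_v:v\in\cV)$ be the ranks of the observations in increasing order, with ties broken at random. The rank scan test rejects when $\pv(\bR)\le\alpha$. Here $F_0$ and the $F_v$ are arbitrary. For $v\in\cS$ put
\[
p_v=\P(X_v>X')+\tfrac12\P(X_v=X'),
\]
where $X'\sim F_0$ is independent of $X_v$.

\begin{thm}\label{thm:rank}
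The rank scan test has level at most $\alpha$. In the setting of Section~\ref{sec:setting}, suppose that $2^{q_u}/N\to0$. Then the power tends to $1$ if $\cS\in\bbS$ and, for some fixed $\tau>1/(2\sqrt3)$,
\[
\frac1{|\cS|}\sum_{v\in\cS}p_v\ge\frac12+\tau\sqrt{2\log(N)/|\cS|}.
\]
\end{thm}

This is Theorem~2 of ACTW, without their condition on $q_l$.

\section{Discussion}\label{sec:disc}

The proofs use little of the setting, which gives the following extensions.

\medskip\noindent{\em Other distributions.}
The exponential model enters the proof of Theorem~\ref{thm:perm} only through $\E X_v\ge0$ and the moment bound \eqref{K} below. The theorem therefore holds for any distributions with these two properties, with $\E X_v$ in place of $m(\theta_v)$.

\medskip\noindent{\em Other shapes.}
The geometry enters only through Lemma~\ref{lem:net}. Any class of sets with such a net can be treated in the same way.

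\medskip\noindent{\em Sampled permutations.}
We show that the data beat one random shuffle with probability tending to $1$, so they also beat any fixed number $B$ of shuffles. Both theorems thus hold for the usual Monte Carlo P-value as soon as $B+1\ge1/\alpha$.

\section{Proofs}\label{sec:proofs}

Two facts about P-values are used for both tests. The first is the classical one: for any exchangeable vector $\bY$,
\begin{equation}\label{level}
\P(\pv(\bY)\le\alpha)\le\alpha .
\end{equation}
Indeed, $\bY_\pi$ has the law of $\bY$, and for each $\bx$ at most a fraction $\alpha$ of the permutations satisfy $\pv(\bx_\pi)\le\alpha$. Under the null, $\bX$ and $\bR$ are exchangeable, so both tests have level at most $\alpha$. The second fact is Markov's inequality: for any random vector $\bY$,
\begin{equation}\label{markov}
\P(\pv(\bY)>\alpha)\le\alpha^{-1}\E\pv(\bY)=\alpha^{-1}\P\big(\scan(\bY_\pi)\ge\scan(\bY)\big).
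\end{equation}

\subsection{Proof of Theorem~\ref{thm:perm}}

There are constants $c>0$ and $K<\infty$ such that
\begin{equation}\label{K}
\E\big[X_v^2e^{cX_v^+}\big]\le K\qquad\text{for all } v \text{ and } N .
\end{equation}
This is clear if $F_0$ has compact support. Otherwise, $\varphi_0\ge1$ by Jensen's inequality, so each density is at most $e^{\tilde\theta x^+}$, and any $c<\theta_\star-\tilde\theta$ will do.

Let $\mu=\E\bar X$ and $W_A(\bx)=|A|^{-1/2}\sum_{v\in A}(x_v-\mu)$. At both $\bX$ and $\bX_\pi$, and for all $A$ at once,
\begin{equation}\label{center}
|Z_A-W_A|\le\sqrt N\,|\bar X-\mu|=O_P(1),
\end{equation}
because $\Var(\bar X)\le K/N$. Fix $r\in(1,\tau)$.

\medskip\noindent{\em Step 1: The observed data.}
Take $\cS^*\supset\cS$ from Lemma~\ref{lem:net}(c). The variable $W_{\cS^*}(\bX)$ has variance at most $K$ and mean
\[
\Big(1-\frac{|\cS^*|}{N}\Big)\frac1{\sqrt{|\cS^*|}}\sum_{v\in\cS}m(\theta_v)\ge(\tau-o(1))L .
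\]
By Chebyshev's inequality and \eqref{center}, $\scan(\bX)\ge(\tau-o_P(1))L$.

\medskip\noindent{\em Step 2: The shuffled data.}
Fix $A\in\bbS_b$, and put $k=|A|$ and $\lambda=rL/\sqrt k$. By Lemma~\ref{lem:net}(b) and \eqref{lengths}, $\lambda\le\lambda_N:=rL/\sqrt{2^{q_l-1}}\to0$. We take $N$ large enough that $\lambda_N\le c$. Let
\[
a_v=\E e^{\lambda X_v}-1\ \ge\ \lambda\E X_v\ \ge\ 0 .
\]
The set $U=\pi(A)$ is a uniform $k$-subset of $\cV$, independent of $\bX$. It contains a given set $B$ with probability $\prod_{0\le i<|B|}\frac{k-i}{N-i}\le(k/N)^{|B|}$. Integrating over $\bX$ first and then expanding the product, we get
\begin{equation}\label{key}
\E e^{\lambda\sum_{v\in U}X_v}
=\E\prod_{v\in U}(1+a_v)
=\sum_{B\subset\cV}\P(B\subset U)\prod_{v\in B}a_v
\le\prod_{v\in\cV}\Big(1+\frac kNa_v\Big)
\le\exp\Big(\frac kN\sum_{v\in\cV}a_v\Big).
\end{equation}
Taylor's formula gives $e^u-1\le u+\frac12u^2e^{u^+}$ for all real $u$. Hence
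\[
\frac1N\sum_{v\in\cV}a_v\le\lambda\mu+\frac{\lambda^2\sigma_N^2}{2},
\qquad\text{where}\quad
\sigma_N^2=\int x^2e^{\lambda_Nx^+}{\rm d}F_0(x)+\frac{K|\cS|}N .
\]
The number $\sigma_N^2$ does not depend on $A$, and it tends to $1$ by dominated convergence and \eqref{lengths}. Since $\lambda\sqrt k=rL$, Markov's inequality and \eqref{key} give
\[
\P\big(W_A(\bX_\pi)\ge rL\big)\le\exp\big(-r^2L^2+\tfrac12r^2L^2\sigma_N^2\big)=N^{-r^2+o(1)} .
\]
There are at most $N^{1+o(1)}$ sets $A$, and $r>1$. By the union bound and \eqref{center}, $\scan(\bX_\pi)\le(r+o_P(1))L$.

\medskip
As $r<\tau$, the two steps show that the right-hand side of \eqref{markov}, with $\bY=\bX$, tends to $0$. \qed

\subsection{Proof of Corollary~\ref{cor:theta}}

In case (i), $m(\theta_v)\ge\kappa\theta_v$. In case (ii), $m(\theta_v)\ge(1-o(1))\theta_v$ uniformly in $v$, by \eqref{m}. In case (iii), $t=\tau L/\sqrt{|\cS|}$ tends to $0$ by \eqref{lengths}, so that $m(\theta_v)\ge m(t)\sim t$ on $\cS$. In each case \eqref{mean-cond} eventually holds with some fixed constant larger than $1$. \qed

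\subsection{Proof of Lemma~\ref{lem:net}}

There are at most $\sum_{j\ge1}N2^{1-j}=2N$ seeds, and each round offers at most four choices. This gives (a). The left-hand side of \eqref{rho} is at most the ratio of the smaller of $|A|,|I|$ to the larger, which gives (b).

For (c), let $j\ge1$ be the largest integer such that $\cS$ contains two adjacent blocks of order $j-1$. Then $\cS$ contains at most four blocks of that order, since five would cover two adjacent blocks of order $j$. Choose a seed in $\cS$ that leaves at most one of these blocks on each side. Fewer than $2^j$ points of $\cS$ are then uncovered on each side. In round $k<b$, attach a block on each side where it fits inside $\cS$. By induction, fewer than $2^{j-k}$ points remain on each side after round $k$. In round $b$, attach a block on each side where some point remains. The result $\cS^*$ contains $\cS$ and has at most $2\cdot2^{j-b+1}=\delta2^j\le\delta|\cS|$ other points. In particular it satisfies \eqref{rho} with $I=\cS$. \qed

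\subsection{Proof of Theorem~\ref{thm:rank}}

Fix $r$ with $1/(2\sqrt3)<r<\tau$. We break ties by independent uniform marks attached to the observations, so that the event $\{R_v>R_w\}$ depends only on the sites $v$ and $w$.

\medskip\noindent{\em Step 1: The observed ranks.}
Take $\cS^*$ from Lemma~\ref{lem:net}(c) and put $k=|\cS^*|=o(N)$. We have $R_v-\frac{N+1}2=\sum_{w\ne v}(\mathbf 1\{R_v>R_w\}-\frac12)$. When this is summed over $v\in\cS^*$, the pairs inside $\cS^*$ cancel, leaving
\[
\sqrt k\,Z_{\cS^*}(\bR)=\sum_{v\in\cS^*}\sum_{w\notin\cS^*}\big(\mathbf 1\{R_v>R_w\}-\tfrac12\big).
\]
This sum has mean $(N-k)\sum_{v\in\cS}(p_v-\frac12)$. It has at most $kN$ terms, each of variance at most $1/4$ and each sharing a site with at most $N$ terms, itself included. Its variance is therefore at most $kN^2/4$. By Chebyshev's inequality, $\scan(\bR)/(N+1)\ge(\tau-o_P(1))L$.

\medskip\noindent{\em Step 2: The shuffled ranks.}
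The vector $\bR_\pi$ has the law of the rank vector $\bQ$ of independent uniform variables $\xi_1,\dots,\xi_N$ on $(0,1)$. Since $\E[\xi_v\mid\bQ]=Q_v/(N+1)$,
\[
\frac{Z_A(\bQ)}{N+1}=\E\Big[\frac1{\sqrt{|A|}}\sum_{v\in A}\big(\xi_v-\tfrac12\big)\,\Big|\,\bQ\Big].
\]
Also $\E e^{t(\xi_v-1/2)}=\sinh(t/2)/(t/2)\le e^{t^2/24}$. Jensen's inequality then gives $\E e^{tZ_A(\bQ)/(N+1)}\le e^{t^2/24}$ for all $t>0$. With $t=12rL$, Markov's inequality and the union bound yield
\[
\P\big(\scan(\bR_\pi)\ge(N+1)rL\big)\le|\bbS_b|\,N^{-12r^2}\to0 .
\]
We conclude by \eqref{markov}. \qed

\subsection{Proof of Proposition~\ref{prp:sharp}}

Since $\tau\kappa<1$, we can fix an allowed parameter $\theta>0$ and a number $\gamma$ with $\beta:=\tau m(\theta)/\theta<\gamma<1$. Take $b=q_l=q_u=\lceil4\log_2\log N\rceil$, $s=2^b$ and $\cS=\{1,\dots,s+1\}$. Set $\theta_v=\theta$ at $\lceil\tau L\sqrt{|\cS|}/\theta\rceil=o(s)$ sites of $\cS$, and $\theta_v=1/N$ at its other sites. All the assumptions of ACTW then hold, while
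\[
\sum_{v\in\cS}m(\theta_v)=(\beta+o(1))L\sqrt s
\qquad\text{and}\qquad
\sqrt s\,\bar X=o_P(1).
\]
By Lemma~\ref{lem:net}(b), all scanned intervals have size $(1+o(1))s$. Every block of order $b$ is scanned, because it is a seed and satisfies \eqref{rho} with $\delta=4/s$.

\medskip\noindent{\em Step 1: The maximum is attained away from $\cS$.}
The scanned intervals that meet $\cS$ lie in $\{1,\dots,3s\}$. By Kolmogorov's maximal inequality, the partial sums of $X_v-\E X_v$ over this range are uniformly $O_P(\sqrt s)$. So all these intervals have $Z_A(\bX)\le(\beta+o_P(1))L$.

Next, let $T$ be the sum of $s$ observations divided by $\sqrt s$, and let $\lambda=\gamma L/\sqrt s\to0$. If the observations are drawn from $F_\lambda$, then $T$ has mean $\sqrt s\,m(\lambda)\sim\gamma L$ and bounded variance. The event $G=\{|T-\sqrt s\,m(\lambda)|\le\sqrt L\}$ then has probability tending to $1$. By \eqref{m}, $\log\varphi_0(\lambda)\sim\lambda^2/2$, so on $G$ the likelihood ratio of $F_\lambda^{\otimes s}$ to $F_0^{\otimes s}$ is
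\[
\exp\big(\gamma LT-s\log\varphi_0(\lambda)\big)=N^{\gamma^2+o(1)} .
\]
Hence $G$ has probability at least $N^{-\gamma^2+o(1)}$ under $F_0^{\otimes s}$. There are $N/s-2=N^{1-o(1)}$ blocks of order $b$ disjoint from $\cS$. They are independent, so with probability tending to $1$ the event $G$ occurs in one of them. Thus $\scan(\bX)\ge(\gamma-o_P(1))L$. As $\gamma>\beta$, an interval $\hat A$ that attains $\scan(\bX)$ is disjoint from $\cS$ with probability tending to $1$.

\medskip\noindent{\em Step 2: Scattering the anomaly.}
Let $\sigma:\cS\to\cV$ be a uniform random injection, independent of $\bX$. Form $\bY$ from $\bX$ by moving $X_v$ to site $\sigma(v)$ for each $v\in\cS$, and moving the displaced entries, in their original order, to the vacated sites. Given $\sigma$, the coordinates of $\bY$ are independent, with law $F_{\theta_v}$ at $\sigma(v)$ and $F_0$ elsewhere. So $\bY$ is exchangeable.

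The interval $\hat A$ meets $\sigma(\cS)$ with probability $O(s^2/N)\to0$. When it avoids both $\cS$ and $\sigma(\cS)$, we have $\scan(\bY)\ge Z_{\hat A}(\bY)=\scan(\bX)$. Since $\bY$ is a rearrangement of $\bX$, this implies $\pv(\bY)\le\pv(\bX)$. By \eqref{level},
\[
\P(\pv(\bX)\le\alpha)\le\P(\pv(\bY)\le\alpha)+o(1)\le\alpha+o(1),
\]
as claimed. \qed

\begin{thebibliography}{99}

\bibitem[Arias-Castro et al.(2018)]{actw}
Arias-Castro, E., R.~M. Castro, E.~T\'anczos, and M.~Wang (2018).
Distribution-free detection of structured anomalies: Permutation and rank-based scans.
{\em J. Amer. Statist. Assoc.} 113, 789--801. arXiv:1508.03002.

\bibitem[Arias-Castro et al.(2005)]{adh}
Arias-Castro, E., D.~L. Donoho, and X.~Huo (2005).
Near-optimal detection of geometric objects by fast multiscale methods.
{\em IEEE Trans. Inform. Theory} 51, 2402--2425.

\bibitem[Arias-Castro and Liu(2016)]{liu}
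Arias-Castro, E. and Y.~Liu (2016).
Distribution-free detection of a submatrix. arXiv:1604.07449.

\bibitem[Burstein et al.(2026)]{bik}
Burstein, W., A.~Iosevich, and B.~Krause (2026).
Bourgain's $\Lambda(p)$ selection theorem: A greedy proof with polynomial failure bounds. arXiv:2609.12566.

\bibitem[Dobriban(2022)]{dobriban}
Dobriban, E. (2022).
Consistency of invariance-based randomization tests.
{\em Ann. Statist.} 50, 2443--2466. arXiv:2104.12260.

\bibitem[D\"umbgen(2002)]{dumbgen}
D\"umbgen, L. (2002).
Application of local rank tests to nonparametric regression.
{\em J. Nonparametr. Stat.} 14, 511--537.

\bibitem[H\'ajek and \v{S}id\'ak(1967)]{hajek}
H\'ajek, J. and Z.~\v{S}id\'ak (1967).
{\em Theory of Rank Tests}. Academic Press.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc.} 58, 13--30.

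\bibitem[Kim et al.(2022)]{kim}
Kim, I., S.~Balakrishnan, and L.~Wasserman (2022).
Minimax optimality of permutation tests.
{\em Ann. Statist.} 50, 225--251.

\bibitem[Mann and Whitney(1947)]{mw}
Mann, H.~B. and D.~R. Whitney (1947).
On a test of whether one of two random variables is stochastically larger than the other.
{\em Ann. Math. Statist.} 18, 50--60.

\bibitem[Panconesi and Srinivasan(1997)]{ps}
Panconesi, A. and A.~Srinivasan (1997).
Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds.
{\em SIAM J. Comput.} 26, 350--368.

\bibitem[Schmidt et al.(1995)]{sss}
Schmidt, J.~P., A.~Siegel, and A.~Srinivasan (1995).
Chernoff--Hoeffding bounds for applications with limited independence.
{\em SIAM J. Discrete Math.} 8, 223--250.

\bibitem[Stoepker et al.(2020)]{stoepker}
Stoepker, I.~V., R.~M. Castro, E.~Arias-Castro, and E.~van den Heuvel (2020).
Anomaly detection for a large number of streams: A permutation-based higher criticism approach. arXiv:2009.03117.

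\bibitem[Walther(2010)]{walther}
Walther, G. (2010).
Optimal and fast detection of spatial clusters with scan statistics.
{\em Ann. Statist.} 38, 1010--1033.

\end{thebibliography}

\end{document}
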